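# A short proof of the representer theorem for learning from regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supervised learning from labeled regions and labeled points is considered, with a regularization term defined by differential operators. Gnecco, Gori, Melacci, and Sanguineti gave a representer theorem for this problem: the regularized risk has a unique minimizer in a Sobolev space, and the minimizer solves an integral equation built on the Green's function. A short proof is given in which existence, representation, and uniqueness all come from one convexity inequality. It needs no weak compactness, no Hilbert-space completion, no differentiation of the risk, and no Euler–Lagrange equation. It also covers regularizers whose norm is not equivalent to the Sobolev norm, which the statement allows but the original existence argument does not reach.

*Keywords:* supervised learning; labeled regions; representer theorems; Green's functions; convexity.

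## 1. Introduction

In supervised learning from regions, the data are pairs $(\mathcal X_\kappa,y_\kappa)$, where $y_\kappa\in\{-1,1\}$ is a label and $\mathcal X_\kappa$ is a subset of the input space, possibly a single point. Labeled polyhedra were incorporated into support vector machines in [1], and labeled boxes were studied in [2]. Building on the regularization scheme of [3], Gnecco, Gori, Melacci, and Sanguineti [4] cast the problem as the minimization of a risk over a Sobolev space. Their main result [4, Theorem 1] says that the minimizer exists, is unique, and satisfies a fixed-point equation $f=Tf$, where $T$ integrates the Green's function against the derivative of the loss.

The closest earlier results are the representer theorems for expected risks in a reproducing kernel Hilbert space (RKHS), due to Steinwart [5] and De Vito et al. [6]; see also [7, Chapter 5]. As in [4], existence is obtained from the theory of convex functionals on a Hilbert space, and the representation from a separate computation of the derivative or subdifferential of the risk. For recent instances of these two arguments, see [8] and [9, Theorem 12.19], respectively.

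We reverse the order and solve $f=Tf$ before knowing that a minimizer exists. A minimizing sequence $(f_n)$ has a uniform limit $f^\circ$. Moving $f_n$ a fraction $1/n$ of the way towards $Tf^\circ$ can barely lower the risk, and this forces $f_n\to Tf^\circ$. Hence $f^\circ=Tf^\circ$, and the equation itself shows that $f^\circ$ is admissible and is the unique minimizer.

The individual devices are classical. The midpoint estimate for minimizing sequences is that of the projection theorem [10]. The step towards the minimizer of a partially linearized functional is that of the generalized conditional gradient method [11, 12]. Dividing an inequality by a vanishing step size is familiar from Minty's monotonicity method [13]. The contribution here is the way they are combined.

Section 2 fixes the setting, and Section 3 contains the proof. Section 4 compares it with the known ones, and Section 5 is a brief discussion. An appendix deals with the integrability of the weight.

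## 2. The learning problem

Let $\emptyset\ne\mathcal X\subseteq\mathbb R^d$. For $\kappa=1,\dots,\ell_t$, the set $\mathcal X_\kappa\subseteq\mathcal X$ either has finite positive Lebesgue measure or is a singleton $\{x_\kappa\}$. Accordingly, $\hat 1_{\mathcal X_\kappa}$ denotes $1_{\mathcal X_\kappa}/\mathrm{vol}(\mathcal X_\kappa)$ or the Dirac mass at $x_\kappa$. Given a continuous weight $w:\mathcal X\to[0,\infty)$, put
$$
d\mu_\kappa(x):=w(x)\,\hat 1_{\mathcal X_\kappa}(x)\,dx .
$$
These measures are understood to be finite. This is not spelled out in [4], where the risk is treated as real-valued. For any loss that penalizes the prediction $0$, it says exactly that the zero function has finite risk (see Appendix A).

The loss $V:\mathbb R^2\to[0,\infty)$ is convex and differentiable in its second argument, with derivative $V'$. Like the derivative of any differentiable convex function on $\mathbb R$, each $V'(y,\cdot)$ is continuous.

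Let $P=(P^0,\dots,P^{r-1})$ be a vector of differential operators with constant real coefficients and maximum order $k$, and let $L:=P^\star P$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2$, and set $\langle f,h\rangle:=(Pf,Ph)$. For $\lambda>0$, the *regularized functional risk* on the Sobolev space $\mathcal W^{k,2}=\mathcal W^{k,2}(\mathbb R^d)$ is
$$
R(f):=E(f)+\frac\lambda2\|Pf\|^2,\qquad E(f):=\sum_\kappa\int V(y_\kappa,f(x))\,d\mu_\kappa(x). \tag{1}
$$

The hypothesis on the regularizer is that of [4].

**Assumption 1.** *The integer $k$ exceeds $d/2$, and $f\mapsto\|Pf\|$ is a norm on $\mathcal W^{k,2}$. The Green's function $g$, which satisfies $Lg(\cdot,\zeta)=\delta_\zeta$, is the kernel of an RKHS, and $g(\cdot,\zeta)\in\mathcal W^{k,2}$ for all $\zeta\in\mathcal X$.*

Let $\mathcal C_b$ be the space of bounded continuous functions on $\mathbb R^d$ with the supremum norm. We use two standard facts about Sobolev spaces [14]: $\mathcal C_0^\infty$ is dense in $\mathcal W^{k,2}$, and $\mathcal W^{k,2}$ embeds continuously in $\mathcal C_b$ when $k>d/2$. Sobolev functions are identified with their continuous representatives. We also use Young's inequality $\|u*\nu\|\le\|u\|\,\|\nu\|_{TV}$, for $u\in\mathcal L^2$ and a finite signed measure $\nu$ of total variation $\|\nu\|_{TV}$.

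## 3. Representer theorems

We begin with the reproducing property of the Green's function. Results of this kind are well known (see, e.g., [15]), and we prove the form that is needed.

**Lemma 1.** *Under Assumption 1, there is $G\in\mathcal W^{k,2}$ such that $g(\cdot,\zeta)=G(\cdot-\zeta)$ for $\zeta\in\mathcal X$. For every finite signed measure $\nu$ and every $h\in\mathcal W^{k,2}$,*
$$
G*\nu\in\mathcal W^{k,2},\qquad \langle G*\nu,h\rangle=\int h\,d\nu,\qquad \|h\|_\infty\le\|PG\|\,\|Ph\|. \tag{2}
$$

PROOF. For $\zeta\in\mathcal X$, the equation $Lg(\cdot,\zeta)=\delta_\zeta$ means that $\langle g(\cdot,\zeta),h\rangle=h(\zeta)$ for $h\in\mathcal C_0^\infty$. By density, this holds for all $h\in\mathcal W^{k,2}$. Fix $\zeta_0\in\mathcal X$ and set $G:=g(\cdot+\zeta_0,\zeta_0)$. Since $P$ commutes with translations,
$$
\langle G(\cdot-\zeta),h\rangle=h(\zeta)\qquad(\zeta\in\mathbb R^d). \tag{3}
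$$
For $\zeta\in\mathcal X$, the difference $g(\cdot,\zeta)-G(\cdot-\zeta)$ is therefore orthogonal to itself, so it vanishes. By Young's inequality, $D^\alpha(G*\nu)=(D^\alpha G)*\nu\in\mathcal L^2$ for $|\alpha|\le k$. The other two claims in (2) follow from (3), by Fubini's theorem and the Cauchy–Schwarz inequality, respectively. ∎

**Theorem 1 (Representer theorem for the functional risk).** *Under Assumption 1, $R$ has exactly one minimizer $f^\circ$ in $\mathcal W^{k,2}$, and for every $x\in\mathbb R^d$,*
$$
f^\circ(x)=-\frac1\lambda\sum_\kappa\int_{\mathbb R^d} g(x,\zeta)\,V'(y_\kappa,f^\circ(\zeta))\,w(\zeta)\,\hat 1_{\mathcal X_\kappa}(\zeta)\,d\zeta . \tag{4}
$$

PROOF. For $f\in\mathcal C_b$, define
$$
\nu_f:=\sum_\kappa V'(y_\kappa,f(\cdot))\,\mu_\kappa,\qquad Tf:=-\frac1\lambda\,G*\nu_f\in\mathcal W^{k,2}.
$$
Then (4) reads $f^\circ=Tf^\circ$. The convexity of $V(y_\kappa,\cdot)$ and the uniform continuity of $V'(y_\kappa,\cdot)$ on bounded intervals give, respectively:

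- (a) $E(f+h)\ge E(f)+\int h\,d\nu_f$ for $f,h\in\mathcal C_b$;
- (b) $\|\nu_{u_n}-\nu_f\|_{TV}\to0$ whenever $u_n\to f$ in $\mathcal C_b$.

By (2), $\int h\,d\nu_f=-\lambda\langle Tf,h\rangle$ for $h\in\mathcal W^{k,2}$. Using (a) and expanding $\|P(f+h)\|^2$, we get
$$
R(f+h)\ \ge\ R(f)+\lambda\langle f-Tf,h\rangle+\frac\lambda2\|Ph\|^2\qquad(f,h\in\mathcal W^{k,2}). \tag{5}
$$
Since $0\le\inf R<\infty$, we can choose $f_n\in\mathcal W^{k,2}$ with $R(f_n)\le\inf R+n^{-2}$. We apply (5) three times.

*Step 1: the sequence converges uniformly.* Take $f=\frac12(f_n+f_j)$ and $h=\pm\frac12(f_n-f_j)$, and add the two inequalities. The linear terms cancel, leaving
$$
\frac\lambda4\|P(f_n-f_j)\|^2\le R(f_n)+R(f_j)-2\inf R\le n^{-2}+j^{-2}. \tag{6}
$$
By (2), $(f_n)$ converges uniformly to some $f^\circ\in\mathcal C_b$.

*Step 2: the limit solves (4).* Consider the elements of $\mathcal W^{k,2}$
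$$
v_n:=f_n-Tf^\circ,\qquad u_n:=f_n-\frac{v_n}{n}=Tf^\circ+\Big(1-\frac1n\Big)v_n .
$$
The $v_n$ are uniformly bounded, so $u_n\to f^\circ$ uniformly. Take $f=u_n$ and $h=v_n/n$ in (5), and drop the last term:
$$
\begin{aligned}
\frac1n\ \ge\ n\big(R(f_n)-R(u_n)\big)\ &\ge\ \lambda\langle u_n-Tu_n,v_n\rangle\\
&=\ \lambda\Big(1-\frac1n\Big)\|Pv_n\|^2+\int v_n\,d(\nu_{u_n}-\nu_{f^\circ}).
\end{aligned}
$$
The integral tends to $0$ by (b). Hence $\|Pv_n\|\to0$, and $v_n\to0$ uniformly by (2). Thus $f^\circ=Tf^\circ$, and in particular $f^\circ\in\mathcal W^{k,2}$.

*Step 3: the limit is the unique minimizer.* At $f=f^\circ$ the linear term in (5) vanishes. So, for every nonzero $h\in\mathcal W^{k,2}$,
$$
R(f^\circ+h)\ge R(f^\circ)+\frac\lambda2\|Ph\|^2>R(f^\circ).\qquad ∎
$$

**Remark 1.** Step 3 applies to any fixed point of $T$. Thus $f^\circ$ is also the only bounded continuous solution of (4).

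The second representer theorem of [4] concerns the *regularized average risk*
$$
R_m(f):=\sum_\kappa V(y_\kappa,m_\kappa(f))+\frac\lambda2\|Pf\|^2,\qquad m_\kappa(f):=\int f\,d\mu_\kappa .
$$
The same argument proves it.

**Theorem 2 (Representer theorem for the average risk).** *Under Assumption 1, $R_m$ has exactly one minimizer $f_m^\circ$ in $\mathcal W^{k,2}$, and*
$$
f_m^\circ(x)=\sum_\kappa\alpha_\kappa\int g(x,\zeta)\,d\mu_\kappa(\zeta),\qquad \alpha_\kappa=-\frac1\lambda V'(y_\kappa,m_\kappa(f_m^\circ)).
$$

PROOF. The preceding proof uses the loss term only through $0\le E<\infty$, (a), and (b). For the same reasons as before, these hold with $E(f):=\sum_\kappa V(y_\kappa,m_\kappa(f))$ and $\nu_f:=\sum_\kappa V'(y_\kappa,m_\kappa(f))\,\mu_\kappa$. ∎

## 4. The present proof and the earlier ones: A comparison

The proof in [4] first quotes an existence theorem for uniformly convex functionals on a Hilbert space. It then computes the first variation, derives a distributional Euler–Lagrange equation, shows that this equation has only one solution, inverts $L$, and eliminates the null space of $L$.

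In the first of these steps, uniform convexity refers to $\|P\cdot\|$, whereas completeness refers to the Sobolev norm. The step therefore needs the two norms to be equivalent. The next proposition, which is not used in Section 3, shows that Assumption 1 does not ensure this.

**Proposition 1.** *Let $d=5$, $k=3$, and $P=\nabla(I-\Delta)$. Then Assumption 1 holds, but $\mathcal W^{3,2}$ is not complete for $\|P\cdot\|$. Moreover, whatever the data, $R$ has minimizing sequences that are unbounded in $\mathcal W^{3,2}$.*

PROOF. The symbol of $L$ is $p(\xi)=|\xi|^2(1+|\xi|^2)^2$. It is positive almost everywhere, so $\|P\cdot\|$ is a norm. The function $1/p$ is nonnegative, even, and integrable on $\mathbb R^5$. Its inverse Fourier transform $G$ is thus real, continuous, and positive definite, and $LG=\delta_0$. Also, $(1+|\xi|^2)^3/p(\xi)^2$ is of order $|\xi|^{-4}$ at the origin and $|\xi|^{-6}$ at infinity, hence integrable. So $G\in\mathcal W^{3,2}$, and $g(x,\zeta)=G(x-\zeta)$ satisfies Assumption 1.

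Take $0\ne\varphi\in\mathcal C_0^\infty$ and put $\varphi_n(x):=n^{-2}\varphi(x/n)$. Then
$$
\|\varphi_n\|=n^{1/2}\|\varphi\|,\qquad \|P\varphi_n\|=O(n^{-1/2}),\qquad \|\varphi_n\|_\infty\to0 .
$$
Hence $f^\circ+\varphi_n$ is an unbounded minimizing sequence, and the two norms are not equivalent. By the open mapping theorem, $\|P\cdot\|$ is not a complete norm. ∎

The shortest earlier route that we know is the RKHS argument of [5, 6, 7], specialized to differentiable losses. Besides the facts in Lemma 1, it needs the following in order to give Theorem 1:

1. completing $\mathcal W^{k,2}$ for $\|P\cdot\|$ and identifying the completion with a space of functions;
2. proving that the risk attains its infimum on that space;
3. proving that the integral term is differentiable there, and setting the derivative of the risk to zero;
4. returning from the completion to $\mathcal W^{k,2}$.

Items 1 and 4 disappear when the norms are equivalent, but items 2 and 3 remain. In Section 3, the midpoint estimate (6) and the estimate of Step 2 replace all four. The only limit constructed is that of a uniformly Cauchy sequence of continuous functions. The risk is never differentiated or extended to a larger space, and neither its continuity nor its lower semicontinuity is invoked.

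## 5. Discussion

Both representer theorems of [4] have been derived from inequality (5). What takes the place of completeness is that the hypothesis space contains the potentials $G*\nu$ of finite measures. Since $Tf^\circ$ is admissible from the outset, it can serve as a competitor before $f^\circ$ is known to be admissible.

Sobolev spaces and differential operators enter only through Lemma 1. The three steps therefore apply to any inner-product space of bounded continuous functions in which the analogue of (2) holds, whether or not that space is complete. The requirement in Assumption 1 that $g$ be the kernel of an RKHS was never used.

## Appendix A. Integrability of the weight

The measure $\mu_\kappa$ is finite for points, for boxes and other compact regions, and for any region if $w$ is bounded or proportional to a probability density. Some finiteness condition has to be read into [4, Theorem 1]. For example, with $\mathcal X=\mathcal X_1=(0,1)$, $w(x)=1/x$, and $V(y,t)=1+(y-t)^2$, one has $R\equiv+\infty$.

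Since $R(0)=\sum_\kappa V(y_\kappa,0)\,\mu_\kappa(\mathbb R^d)$, a real-valued risk allows an infinite $\mu_\kappa$ only in the degenerate case $V(y_\kappa,0)=0$, where predicting $0$ for the label $y_\kappa$ costs nothing. For equivalent norms, which is the situation covered by the proof in [4], the classical argument handles this case too. We record it for completeness.

Suppose that $R$ is real-valued and that the norms are equivalent. Inequality (6) still follows from the convexity of $E$ and the parallelogram law. It gives uniqueness, and it shows that $f_n\to f^\circ$ in $\mathcal W^{k,2}$ and hence uniformly. By Fatou's lemma, $f^\circ$ is a minimizer.

Now let $h=G(\cdot-x)$. By convexity, the difference quotients at $0$ of $t\mapsto V(y_\kappa,f^\circ+th)$, for $0<|t|\le1$, lie between those for $t=-1$ and $t=1$. The latter two are $\mu_\kappa$-integrable because $R$ is real-valued. Dominated convergence and (3) give
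$$
0=\frac{d}{dt}R(f^\circ+th)\Big|_{t=0}=\sum_\kappa\int V'(y_\kappa,f^\circ)\,h\,d\mu_\kappa+\lambda f^\circ(x).
$$
This is (4), because $h(\zeta)=\langle G(\cdot-\zeta),G(\cdot-x)\rangle=g(x,\zeta)$ for $\zeta\in\mathcal X$. We make no claim when an infinite $\mu_\kappa$ is combined with non-equivalent norms.
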